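# The Warden's Optimal Detection Curve in Covert Multi-Access Communication with Non-Covert Users and Deterministic Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete memoryless multiple-access channel on which covert users, with deterministic encoders and rate-limited secret keys, transmit alongside non-covert users whose messages are known to a warden. Earlier work on this setup requires both the relative entropy at the warden and the decoding error to vanish. Under absolute-continuity and non-redundancy assumptions, we determine the warden's entire asymptotic detection curve. It is governed by one single-letter function $\mu$ of the message and key rates. Every reliable code is at least as detectable as a Gaussian mean shift proportional to $\mu$, and one sequence of codes meets this bound at all false-alarm levels. This gives the exact rate–key regions under variational-distance, missed-detection and relative-entropy constraints. The number of users is arbitrary but fixed, and the covertness budget may be constant or vanishing, provided the scale of the covert messages grows faster than $\log n$. For one non-covert user and a vanishing budget imposed on each of its messages, we also find the region for every average error probability $\epsilon<1$. It can be non-convex.

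## I. Introduction

A sensor that reports only now and then can reveal a great deal simply by transmitting. Covert communication asks that a warden be unable to tell whether a transmission is under way. Bash, Goeckel and Towsley [1] showed that on the order of $\sqrt n$ bits can be hidden in $n$ uses of a Gaussian channel. The constant for discrete channels was found in [2], [3], and multiple-access and interference channels were treated in [4], [5].

Bounhar, Sarkiss and Wigger added a non-covert user to the model [6]. In [7, Theorem 2] they stated the tradeoff between message and key rates for two binary covert users and one non-covert user. Their longer paper [8] allows more users, larger alphabets and local randomness, and [9] studies the key tradeoff on a single link.

The multi-user results [4]–[8] all measure covertness by relative entropy. A small relative entropy is sufficient for the warden to fail, but it is not necessary. Their converses therefore do not constrain a code that only keeps the warden's error probabilities large. Such operational criteria have been studied for a single link, with binary inputs in [10], [11] and with Gaussian vector inputs in [12], where the converse for the key is left open. For non-vanishing average error, [10, Appendix A] shows that the strong converse fails, and [13] gives bounds for a Gaussian link.

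This paper strengthens [7, Theorem 2]. We keep its deterministic encoders and allow any fixed numbers of users and any finite alphabets. Under assumptions (A1), (A2) and (3) below, we obtain:

- the optimal detection curve, and hence the exact rate–key region under three covertness criteria, with constant or vanishing budgets;
- a tight bound on the probability of being both decoded and undetected, valid for codes with any error probability;
- the region for every average error probability $\epsilon<1$, when there is one non-covert user and a vanishing budget applies to each of its messages.

In the setting of [7], five phases suffice instead of six. Our relative-entropy region agrees with that of [7] when the two covert users perturb the warden's output in non-negatively correlated directions. Otherwise the region stated there can be too large for deterministic encoders (Example 2).

The main work is in the converse. Error probabilities obey no chain rule, so we must build a test against an arbitrary code whose non-covert codewords have arbitrary memory. We remove this memory by conditioning on a few non-covert symbols. This is the pinning, or correlation-rounding, idea of [14], [15], a relative of wringing [16]. A convex program then supplies one linear statistic that works against all decodable codewords within the key budget. Separate tests detect the codewords that exceed it.

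## II. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. Entropy, mutual information, relative entropy and variational distance (half the $\ell_1$ distance) are written $\mathbb H$, $\mathbb I$, $\mathbb D$ and $\mathrm{TV}$. The standard normal distribution function and density are $\Phi$ and $\varphi$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over time indices, messages and keys.

## III. Problem Statement

There are $L\ge1$ covert users, with finite alphabets $\mathcal X_\ell$ containing an off-symbol $0$, and $J\ge1$ non-covert users, with finite alphabets $\mathcal V_j$. A one-letter $\mathcal V_j$ models an absent user. Write $x=(x_1,\dots,x_L)$ and $v=(v_1,\dots,v_J)\in\mathcal V$. A discrete memoryless channel $\Gamma_{YZ|XV}$ has marginals $P_{xv}$ at the receiver and $Q_{xv}$ at the warden. For every $v$ we assume:

- **(A1)** $P_{xv}\ll P_{0v}$ and $Q_{xv}\ll Q_{0v}$ for all $x$.
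- **(A2)** $Q_{0v}$ is not in the convex hull of $\{Q_{xv}:x\neq0\}$.

These are the assumptions of [5], imposed for each $v$. By (A2) and separation, there is a function $f(v,z)$, bounded in absolute value by some $F$, with
$$\mathbb E_{Q_{0v}}f(v,Z)=0,\qquad \mathbb E_{Q_{xv}}f(v,Z)\ge1\quad(x\ne0).\tag{1}$$

Covert user $\ell$ has a message $W_\ell\in[\mathsf M_\ell]$ and shares a key $S_\ell\in[\mathsf K_\ell]$ with the receiver. Non-covert user $j$ has a message $U_j\in[\mathsf N_j]$. All are uniform and independent, and all encoders are deterministic.

*Under $\mathcal H=0$:* user $j$ sends $v_j^n(U_j)$ and the covert users send $0^n$. The receiver decodes $U=(U_1,\dots,U_J)$, with average error probability $P_{e,0}$.

*Under $\mathcal H=1$:* the non-covert users act as before, and covert user $\ell$ sends $x_\ell^n(W_\ell,S_\ell)$. The receiver decodes all messages, with average error probability $P_{e,1}$.

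The receiver knows $\mathcal H$. The warden knows the code and $U$. Given $U=u$, let $Q_u^0$ and $\widehat Q_u$ be the laws of $Z^n$ under the two hypotheses, and put
$$\delta(u)=\mathbb D(\widehat Q_u\|Q_u^0),\qquad \mathrm{tv}(u)=\mathrm{TV}(\widehat Q_u,Q_u^0).$$
Let $\beta_\alpha(u)$ be the least missed-detection probability of a randomized test with false-alarm probability at most $\alpha$. We call $\alpha\mapsto\beta_\alpha(u)$ the *detection curve*. For $\mathcal N(0,1)$ against $\mathcal N(s,1)$ with $s\ge0$, the curve is
$$\mathsf G_\alpha(s)=\Phi\big(\Phi^{-1}(1-\alpha)-s\big).\tag{2}$$
We use the same notation for $s<0$.

Covert rates are measured on a scale $m=\omega_n\sqrt n$, where
$$\omega_n\to\omega\in[0,\infty),\qquad m/\log n\to\infty.\tag{3}$$
A sequence of codes has the finite rates $(\mathbf r,\mathbf k,\mathbf R)$ if
$$\frac{\log\mathsf M_\ell}{m}\to r_\ell,\qquad\frac{\log\mathsf K_\ell}{m}\to k_\ell,\qquad\frac{\log\mathsf N_j}{n}\to R_j.\tag{4}$$
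The setup of [7] has $L=2$, binary $\mathcal X_\ell$, $J=1$ and $\omega=0$.

## IV. Coding Scheme, Main Results, and Examples

### A. Coding Scheme

The basic scheme is the multiplexed sparse random code of [4], [6], [7].

*Parameters:* A **schedule** is a positive pmf $\pi$ on a finite set of phases, with a product pmf $p_t=\prod_jp_{t,j}$ on $\mathcal V$ for each phase $t$. It defines $(T,V,Y,Z)\sim\pi_t\,p_t(v)\,\Gamma(y,z|0,v)$ and
$$I_{\mathcal J}=\mathbb I(V_{\mathcal J};Y\mid V_{\mathcal J^c},T),\qquad\emptyset\ne\mathcal J\subseteq[J].$$

Let $\mathcal A_\ell$ be the set of inputs $x$ whose only non-zero entry is $x_\ell$. We call the elements of $\mathcal A=\bigcup_\ell\mathcal A_\ell$ *pulses*. For a pulse $a$, put
$$D_Y(a,v)=\mathbb D(P_{av}\|P_{0v}),\quad D_Z(a,v)=\mathbb D(Q_{av}\|Q_{0v}),\quad \xi_a(v,z)=\frac{Q_{av}(z)}{Q_{0v}(z)}-1,$$
with $\xi_a=0$ where $Q_{0v}(z)=0$. A **profile** is an array $\rho(t,a)\ge0$. Define
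$$b_\ell(\rho)=\mathbb E\sum_{a\in\mathcal A_\ell}\rho(T,a)D_Y(a,V),\qquad c_\ell(\rho)=\mathbb E\sum_{a\in\mathcal A_\ell}\rho(T,a)D_Z(a,V),\tag{5}$$
$$g_\rho(t,v,z)=\sum_{a\in\mathcal A}\rho(t,a)\xi_a(v,z),\qquad\|\rho\|^2=\mathbb E\,g_\rho(T,V,Z)^2.\tag{6}$$

*Code construction:* Fix $\gamma>0$ and take
$$\mathsf M_\ell=\lceil e^{(r_\ell-\gamma)_+m}\rceil,\quad\mathsf K_\ell=\lceil e^{(k_\ell+2\gamma)m}\rceil,\quad\mathsf N_j=\lceil e^{(R_j-\gamma)_+n}\rceil.\tag{7}$$
Give phase $t$ a total of $n\pi_t+O(1)$ channel uses, and let $t_i$ be the phase of time $i$. Draw all code symbols independently. Symbol $i$ of non-covert user $j$ has law $p_{t_i,j}$. Symbol $i$ of covert user $\ell$ equals $a_\ell$ with probability $\frac mn\rho(t_i,a)$ for each $a\in\mathcal A_\ell$, and equals $0$ otherwise.

*Decoding:* The receiver first finds $U$ by joint typicality with respect to the law of $(T,V,Y)$. For each $\ell$ with $\mathsf M_\ell>1$, it then looks for a unique codeword with key $S_\ell$ whose information density exceeds $(r_\ell-\gamma/2)m$. This density is computed with $V^n$ fixed and the other covert inputs averaged out.

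### B. Generalization of the Coding Scheme

When errors are tolerated, each covert user may give up on some transmissions, as a single user does in [10, Appendix A] and [13]. The abandoned transmissions need not be silent, since their pulses may offset those of another user.

Choose $q_\ell\in(0,1]$ and two profiles $\rho',\rho''$. User $\ell$ draws the codewords of its first $\lceil q_\ell\mathsf K_\ell\rceil$ keys with profile $\rho'/q_\ell$, and any remaining ones with profile $\rho''/(1-q_\ell)$. We call these its first and second *class*. Decoding has to succeed only when all users send first-class codewords.

### C. Main Results

Let $\mu=\mu(\mathbf r,\mathbf k,\mathbf R)$ be the infimum of $\|\rho\|$ over all schedules and profiles with
$$\sum_{j\in\mathcal J}R_j\le I_{\mathcal J}\quad\text{for all }\mathcal J,\tag{8}$$
$$b_\ell(\rho)\ge r_\ell,\qquad c_\ell(\rho)\le r_\ell+k_\ell\quad\text{for all }\ell.\tag{9}$$
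For $\epsilon\in[0,1)$, let $\mu_\epsilon$ be the infimum of $\|\rho'+\rho''\|$ over schedules satisfying (8), vectors $q\in[0,1]^L$ with
$$\textstyle\prod_\ell q_\ell\ge1-\epsilon,\tag{10}$$
and profiles satisfying, for all $\ell$,
$$b_\ell(\rho')\ge q_\ell r_\ell,\quad c_\ell(\rho')\le q_\ell(r_\ell+k_\ell),\quad c_\ell(\rho'')\le(1-q_\ell)(r_\ell+k_\ell).\tag{11}$$
An empty infimum is $\infty$. Since (A2) gives $D_Z>0$, we have $\mu_0=\mu$.

**Theorem 1 (Achievability).** *Assume (A1), (A2) and (3). Suppose that $\epsilon=0$ or $\omega=0$, and that $\mu_\epsilon<\infty$. There are codes with rates $(\mathbf r,\mathbf k,\mathbf R)$, $P_{e,0}\to0$ and $\limsup P_{e,1}\le\epsilon$ such that, for every $\alpha\in(0,1)$,*
$$\begin{aligned}\beta_\alpha(u)&=\mathsf G_\alpha(\omega_n\mu_\epsilon)+o(\omega_n),\\ \mathrm{tv}(u)&=2\Phi(\omega_n\mu_\epsilon/2)-1+o(\omega_n),\\ \delta(u)&=\omega_n^2\mu_\epsilon^2/2+o(\omega_n^2).\end{aligned}\tag{12}$$
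*These expansions hold on average over $U$. If $J=1$, they hold uniformly over all $u$.*

**Theorem 2 (Converse).** *Assume (A1), (A2) and (3). Consider any sequence of codes with deterministic encoders and rates $(\mathbf r,\mathbf k,\mathbf R)$, and let $\alpha\in(0,1)$.*

*(a) If $P_{e,1}\to0$ and $0<\mu'<\mu$, then for all large $n$,*
$$\mathbb E\beta_\alpha(U)\le\mathsf G_\alpha(\omega_n\mu'),\quad\mathbb E\,\mathrm{tv}(U)\ge2\Phi(\omega_n\mu'/2)-1,\quad\mathbb E\delta(U)\ge\omega_n^2\mu'^2/2.\tag{13}$$

*(b) Let $0<\mu'<\mu$, with no assumption on $P_{e,1}$. There are tests with false-alarm probability at most $\alpha$ for every $u$ such that*
$$\limsup_n\Pr(\text{correct decoding and no alarm}\mid\mathcal H=1)\le\mathsf G_\alpha(\omega\mu').$$

*(c) If $\omega=0$, $\limsup P_{e,1}\le\epsilon<1$ and $0<\mu'<\mu_\epsilon$, then (13) holds for all large $n$ with $\min_u\beta_\alpha(u)$, $\max_u\mathrm{tv}(u)$ and $\max_u\delta(u)$ in place of the averages.*

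The proofs are in Sections V and VI. For $\omega>0$, Theorem 1 and part (b) show that the best limiting probability of being decoded and undetected is $\mathsf G_\alpha(\omega\mu)$. It is zero when $\mu=\infty$.

**Corollary 1 (Rate–key regions).** *Assume (A1), (A2) and deterministic encoders. Choose a row of the table, and suppose that its $\omega_n$ satisfies (3).*

| Constraint with budget $d_n$ | $\omega_n$ |
|---|---|
| $\mathbb E\delta(U)\le d_n$ | $\sqrt{2d_n}$ |
| $\mathbb E\,\mathrm{tv}(U)\le d_n$ | $2\Phi^{-1}\big((1+d_n)/2\big)$ |
| $\mathbb E\beta_\alpha(U)\ge1-\alpha-d_n$ | $\Phi^{-1}(1-\alpha)-\Phi^{-1}(1-\alpha-d_n)$ |

*(i) The rates achievable with vanishing error probabilities are exactly those with $\mu\le1$. If $J=1$, this remains true when the constraint is imposed for every $u$.*

*(ii) Let $J=1$ and $\omega=0$, and impose the constraint for every $u$. The rates achievable with $P_{e,0}\to0$ and $\limsup P_{e,1}\le\epsilon$ are exactly those with $\mu_\epsilon\le1$.*

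*Proof.* If $\mu_\epsilon>1$, apply Theorem 2 with $1<\mu'<\mu_\epsilon$. If $\mu_\epsilon\le1$, apply Theorem 1 with $(1-\eta)\omega_n$ in place of $\omega_n$. The constraint then holds for large $n$, and we let $\eta\to0$ slowly. ∎

The infima above are finite-dimensional problems.

**Lemma 1.** *(i) If $\mu'<\mu_\epsilon$, there is $\eta>0$ such that $\|\rho'+\rho''\|>\mu'$ whenever (8), (10) and (11) hold up to an additive error $\eta$.*

*(ii) A finite $\mu_\epsilon$ is attained.*

*(iii) A finite $\mu$ is attained with at most $2L+2^J-1$ phases. For $L=2$ and $J=1$, this is five.*

*Proof.* By (1), $\mathbb E[fg_\rho\mid T=t]\ge\sum_a\rho(t,a)$. The Cauchy–Schwarz inequality gives
$$\mathbb E[g_\rho^2\mid T=t]\ge F^{-2}\Big(\sum_a\rho(t,a)\Big)^2.\tag{14}$$
The squared norm, the $I_{\mathcal J}$ and the left sides of (11) are $\pi$-averages of per-phase quantities. By Carathéodory's theorem, $3L+2^J+1$ phases reproduce all of them.

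Take a sequence of such parameters with bounded norms and with constraint errors tending to zero. Pass to a subsequence along which $q$, $\pi$ and the $p_t$ converge. By (14), the profiles are bounded on each phase with positive limiting weight, so we may assume that they converge there. A phase with $\pi_t\to0$ contributes $O(\sqrt{\pi_t})$ to each constraint, again by (14), and can be dropped. The limit is feasible, and its norm is at most the lower limit of the norms. This proves (i) and (ii).

For (iii), suppose an optimum has at least $2L+2^J$ phases. Choose $\lambda\ne0$ such that the reweighting $\pi_t\mapsto\pi_t(1+s\lambda_t)$ preserves the total mass, all $b_\ell$ and $c_\ell$, and all $I_{\mathcal J}$ with $\mathcal J\ne[J]$. This is possible because there are only $2L+2^J-1$ linear equations. Choose the sign of $\lambda$ so that $I_{[J]}$ does not decrease for $s\ge0$.

With $\pi$ fixed, the profile $(1+s\lambda_t)\rho(t,a)$ is feasible for small $|s|$. Optimality therefore gives $\sum_t\pi_t\lambda_t\mathbb E[g_\rho^2\mid T=t]=0$. Hence the reweighting also preserves $\|\rho\|$. Increase $s$ until a phase disappears, and repeat. ∎

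### D. Examples

**Example 1 (Variational distance).** To guarantee $\mathrm{tv}\le d_n$ from a relative-entropy result, one uses Pinsker's inequality and obtains $\omega_n=2d_n$. As $d_n\to0$, Corollary 1 enlarges the region of covert message and key lengths by the factor $\sqrt{\pi/2}\approx1.253$, and shows that no further gain is possible.

**Example 2 (Comparison with [7]).** Let $L=2$ and $J=1$, with binary covert inputs and pulses labelled $1,2$. The covert and key rates of [7] are $\sqrt2$ times ours. Read its $\chi^2$ as in [8, (31)] and allow its parameters to vanish. In our units, its region then consists of the rates satisfying (8) and
$$r_\ell=\theta_\ell b_\ell(\rho),\qquad r_\ell+k_\ell\ge\theta_\ell c_\ell(\rho)\tag{15}$$
for some $\theta\in[0,1]^2$ and $\|\rho\|=1$.

Every point with $\mu\le1$ has this form: normalize an optimal profile and set $\theta_\ell=r_\ell/b_\ell$, with $\theta_\ell=0$ if $r_\ell=0$. Conversely, suppose $\mathbb E_{Q_{0v}}[\xi_1\xi_2]\ge0$ for all $v$. Multiplying user $\ell$'s profile by $\theta_\ell$ then does not increase the norm, so (15) implies $\mu\le1$. The numerical channel of [7] satisfies (A1), (A2) and this condition, with correlations about $7.10$ and $0.58$.

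The condition cannot simply be dropped. Take a one-letter $\mathcal V$, $Y=Z$, and
$$Q_{00}=(\tfrac13,\tfrac13,\tfrac13),\quad Q_{10}=(\tfrac23,\tfrac16,\tfrac16),\quad Q_{01}=(\tfrac16,\tfrac23,\tfrac16),\quad Q_{11}=(\tfrac5{12},\tfrac5{12},\tfrac16).$$
Both pulses have divergence $D=\frac13\log2$, and one phase gives $\|\rho\|^2=(\rho_1^2-\rho_1\rho_2+\rho_2^2)/2$. For $\mathbf k=0$, (9) and Jensen's inequality give
$$\mu^2=\frac{r_1^2-r_1r_2+r_2^2}{2D^2}.$$
The choice $\rho=\sqrt{2/3}\,(2,1)$, $\theta=(1,\frac12)$ satisfies (15) but has $\mu^2=13/12$. Deterministic encoders cannot achieve this point at any scale satisfying (3). The generalized scheme of [7] draws fresh random symbols, a resource that [8] adds to the model.

**Example 3 (Non-vanishing error).** Take a one-letter $\mathcal V$, two binary covert users and $Y=Z$. Let $Q_x=Q_1$ for all $x\neq0$, where $Q_1\ll Q_0$ and $Q_1\ne Q_0$. Put $c=\mathbb D(Q_1\|Q_0)/\sqrt{\chi^2(Q_1\|Q_0)}$. Then $\|\rho\|\ge(b_1(\rho)+b_2(\rho))/c$, with equality for one phase. Thus
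$$\mu_\epsilon=c^{-1}\min\{q_1r_1+q_2r_2:\ q\in[0,1]^2,\ q_1q_2\ge1-\epsilon\}.$$
Either user alone reaches the rate $c/(1-\epsilon)$, while the largest sum of two equal rates is $c/\sqrt{1-\epsilon}$. The region is non-convex for every $\epsilon\in(0,1)$.

## V. Proof of Theorem 1

Use the scheme of Section IV-B with parameters attaining $\mu_\epsilon$, and put $w=m/n$. Call $u$ *typical* if each entry of the joint type of $(t_i,v_i(u))_{i\le n}$ is within $n^{-1/4}$ of $\pi_tp_t(v)$. By Hoeffding's inequality, $u$ is atypical with probability $e^{-\Omega(\sqrt n)}$.

Fix a class for each covert user, and let $\rho$ be the resulting profile. By (11), $c_\ell(\rho)\le r_\ell+k_\ell$, and $b_\ell(\rho)\ge r_\ell$ if user $\ell$ is in its first class. For large $n$, each class present contains at least $e^{(r_\ell+k_\ell+3\gamma/4)m}$ codewords.

*Reliability.* With probability tending to one, the covert users alter only $o(n)$ channel uses. The true non-covert codewords are therefore jointly typical with $Y^n$ under both hypotheses. By (7), (8) and the packing lemma [17, Lemma 3.1], which allows any law of $Y^n$, the probability of decoding $U$ wrongly vanishes.

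Now fix a typical $u$ and let all users be in their first class. Averaging over the other covert inputs changes user $\ell$'s channel by $O(w)$. By (A1), its information density at time $i$ has mean
$$w\Big(\sum_{a\in\mathcal A_\ell}\rho(t_i,a)D_Y(a,v_i)+o(1)\Big)$$
and second moment $O(w)$. The sum has mean $m(b_\ell(\rho)+o(1))$ and variance $O(m)$, so the true codeword passes the threshold with probability tending to one. Each false codeword passes with probability at most $e^{-(r_\ell-\gamma/2)m}$. By (7), the error probability vanishes.

*Output approximation.* The soft-covering lemma [18], [19] states the following. If $M$ codewords are drawn independently from an input law, then for every $\tau$ the expected variational distance between the induced and the ideal output laws is at most
$$\Pr(\imath>\tau)+\tfrac12\sqrt{e^\tau/M},$$
where $\imath$ is the information density.

Fix a typical $u$. Replace the covert codebooks, one user at a time, by fresh symbols with the generating law. At the step for user $\ell$, apply the lemma conditionally on the other users' inputs, and use convexity of $\mathrm{TV}$. After averaging over their codebooks, those inputs have the generating law. Hence $\imath=\sum_i\imath_i$ has independent terms. For $0<s\le\frac12$, the quantity $\mathbb E[e^{s\imath_i}\mid X_i]$ is at most:

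- $1+O(w^2)$ if $X_i=0$, because each $\xi_a$ has mean zero under $Q_{0v_i}$;
- $1+O(w)$ if $X_{\ell,i}=0$ and $X_i\ne0$, an event of probability $O(w)$;
- $1+sD_Z(a,v_i)+O(s^2+w)$ if $X_i=a\in\mathcal A_\ell$, an event of probability $w\rho(t_i,a)+O(w^2)$;
- $O(w^{-s})$ in all other cases, which have probability $O(w^2)$.

It follows that $\log\mathbb Ee^{s\imath}\le m\big(sc_\ell(\rho)+O(s^2)+o(1)\big)$. Take $\tau=(r_\ell+k_\ell+\gamma/2)m$ and a small fixed $s$. Both terms in the lemma are then $e^{-\Omega(m)}$, which by (3) is smaller than every power of $1/n$.

Let $\overline Q_u^\rho$ be the product law reached after all replacements. Let $\overline Q_u$ be the mixture of these laws in which the users choose their first classes independently with probabilities $q_\ell$. Rounding the class sizes changes the weights by $e^{-\Omega(m)}$. By Markov's inequality, some code has $P_{e,0}\to0$, has $P_{e,1}\le\epsilon+o(1)$, and satisfies
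$$u\text{ is typical and }\mathrm{TV}(\widehat Q_u,\overline Q_u)\le n^{-3}\tag{16}$$
for all but a fraction $n^{-3}$ of the $u$. If $J=1$, delete the exceptional messages. Letting $\gamma\to0$ slowly gives (4).

*The warden's experiment.* Under (16), replacing $\widehat Q_u$ by $\overline Q_u$ changes $\beta_\alpha$ and $\mathrm{tv}$ by at most $n^{-3}$. It changes $\delta$ by $O(n^{-2})=o(\omega_n^2)$, by continuity of entropy [20, Lemma 2.7] and because $|\log Q_u^0|=O(n)$ on its support. Since $\delta(u)=O(n)$ always, the exceptional $u$ are negligible in averages. It remains to prove (12) for $\overline Q_u$ along an arbitrary sequence of typical $u$.

Work under $Q_u^0$, and put $\Lambda=\overline Q_u/Q_u^0$. Then $\mathrm{tv}=\frac12\mathbb E|\Lambda-1|$ and $\delta=\mathbb E[\Lambda\log\Lambda-\Lambda+1]$. By the Neyman–Pearson lemma, $1-\beta_\alpha$ is the integral of the quantile function of $\Lambda$ over $[1-\alpha,1]$. Each component of the mixture has likelihood ratio
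$$\Lambda_\rho=\prod_i\big(1+w\tilde g_i(Z_i)\big),\qquad\tilde g_i=g_\rho(t_i,v_i,\cdot)+O(w),\qquad\mathbb E\tilde g_i=0.$$
The sum $\Xi_\rho=n^{-1/2}\sum_ig_\rho(t_i,v_i,Z_i)$ has bounded fourth moment and converges in law to $\mathcal N(0,\|\rho\|^2)$.

If $\omega>0$, then $\epsilon=0$ and there is one component. Taylor expansion gives $\log\Lambda=\omega\Xi_\rho-\omega^2\mu^2/2+o(1)$ in probability. So $\Lambda$ converges in law to the likelihood ratio of the Gaussian shift $\omega\mu$. Since $\mathbb E\Lambda^2$ is bounded, all three quantities converge, proving (12).

If $\omega=0$, the terms in the expansion of the product are orthogonal, which gives $\mathbb E(\Lambda_\rho-1-\omega_n\Xi_\rho)^2=O(\omega_n^4)$. The mean profile of the mixture is $\rho'+\rho''$, and $\Xi_\rho$ is linear in $\rho$. Hence $(\Lambda-1)/\omega_n$ converges in law to $\mathcal N(0,\mu_\epsilon^2)$, with uniformly integrable squares. Therefore
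$$\frac{1-\alpha-\beta_\alpha}{\omega_n}\to\mu_\epsilon\,\varphi\big(\Phi^{-1}(1-\alpha)\big),\qquad\frac{\mathrm{tv}}{\omega_n}\to\frac{\mu_\epsilon}{\sqrt{2\pi}},\qquad\frac{\delta}{\omega_n^2}\to\frac{\mu_\epsilon^2}2.$$
The last limit uses $0\le s\log s-s+1\le(s-1)^2$ and the expansion at $s=1$. This is (12). ∎

## VI. Proof of the Converse, Theorem 2

### A. Two Lemmas

For a schedule and a function $h(t,v,z)$, write $\langle h,\rho\rangle=\mathbb E[h\,g_\rho]$. The first lemma produces the warden's statistic. Its constants do not depend on the number of phases.

**Lemma 2.** *Let $0<\mu'<\mu_\epsilon$. There are $\gamma\in(0,1-\epsilon)$ and $H<\infty$ with the following property. For every schedule and $q$ satisfying (8) and (10) up to $\gamma$, there is a function $h$ with*
$$|h|\le H,\qquad\mathbb E_{Q_{0v}}h(t,v,Z)=0,\qquad\mathbb Eh^2\le1,$$
*such that $\langle h,\rho'+\rho''\rangle\ge\mu'$ for all profiles satisfying (11) up to $\gamma$.*

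*Proof.* Choose $\nu\in(\mu',\mu_\epsilon)$, take $\eta$ from Lemma 1(i) for $\nu$, and require $\gamma\le\eta$. Write $\sigma=(\rho',\rho'')$ and $g_\sigma=g_{\rho'+\rho''}$. Express (11) as $\psi_e(\sigma)\ge\tau_e$ for $e\in[3L]$, with linear forms $\psi_e$. With $\kappa=\nu^2/\eta^2$, define
$$\Psi(\sigma)=\mathbb Eg_\sigma^2+\kappa\sum_e\big(\tau_e-\psi_e(\sigma)\big)_+^2.$$
By (14), $\Psi$ has a minimizer $\sigma^*$ over $\sigma\ge0$. Let $\Psi^*$ be its value. If $\sigma^*$ satisfies (11) up to $\eta$, the first term is at least $\nu^2$. Otherwise the second term is. So
$$\nu^2\le\Psi^*\le\Psi(0)\le\kappa\sum_\ell r_\ell^2.$$
The numbers $\lambda_e=\kappa(\tau_e-\psi_e(\sigma^*))_+$ are therefore at most $\bar\lambda=\kappa(\sum_\ell r_\ell^2)^{1/2}$.

Since $\Psi$ is continuously differentiable, first-order optimality gives
$$\mathbb E[g_{\sigma^*}g_\sigma]\ge\sum_e\lambda_e\psi_e(\sigma)\qquad\text{for all }\sigma\ge0.\tag{17}$$
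Equality holds when $\sigma$ is the restriction of $\sigma^*$ to one phase, because $\sigma^*$ can be perturbed both ways in that direction.

Let $\bar D$ be the largest value of $D_Y$ and $D_Z$. By this equality and (14), the entries of $\sigma^*$ in any phase sum to at most $3L\bar\lambda\bar DF^2$. Summing the equalities over the phases gives $\mathbb Eg_{\sigma^*}^2=\sum_e\lambda_e\psi_e(\sigma^*)$, and hence $\sum_e\lambda_e\tau_e=\Psi^*$.

Put $h=g_{\sigma^*}/\sqrt{\Psi^*}$. It has the three displayed properties. If $\sigma$ satisfies (11) up to $\gamma$, then (17) gives
$$\mathbb E[hg_\sigma]\ge\frac{\Psi^*-3L\bar\lambda\gamma}{\sqrt{\Psi^*}}\ge\nu-\frac{3L\bar\lambda\gamma}{\nu}.$$
This is at least $\mu'$ for small $\gamma$. ∎

The second lemma is a form of the pinning lemma [14], [15]. For $\mathcal R,\mathcal I\subseteq[n]$, put
$$\mathsf C_{\mathcal R}(\mathcal I)=\sum_{i,i'\in\mathcal I}\mathbb I(V_i;V_{i'}\mid V_{\mathcal R}),$$
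where $V_i$ is now the tuple of non-covert inputs at time $i$.

**Lemma 3.** *Draw $s$ uniformly from $[0,\eta]$, where $0<\eta\le1$, and let $\mathcal R$ contain each index independently with probability $s$. For every law of $V^n$ and every $\mathcal I$, we have $\mathbb E\,\mathsf C_{\mathcal R}(\mathcal I)\le\eta^{-1}|\mathcal I|\log|\mathcal V|$.*

*Proof.* Let $\mathbb E_s$ average over $\mathcal R$ for fixed $s$, and let $\phi(s)=\sum_{i\in\mathcal I}\mathbb E_s\mathbb H(V_i\mid V_{\mathcal R})$. Differentiating this polynomial gives
$$-\phi'(s)=\sum_{i\in\mathcal I}\sum_{i'\in[n]}\mathbb E_s\,\mathbb I(V_i;V_{i'}\mid V_{\mathcal R\setminus\{i'\}})\ge\mathbb E_s\mathsf C_{\mathcal R}(\mathcal I).$$
Integrate over $[0,\eta]$ and use $0\le\phi\le|\mathcal I|\log|\mathcal V|$. ∎

### B. Extracting a Schedule from the Code

Set $\epsilon=0$ for parts (a) and (b). Take $\gamma$ and $H$ from Lemma 2. Put $C=8F^2(2+\max_\ell(r_\ell+k_\ell))$, and fix $\eta_0\in(0,1)$ with $-(1+LC)\log(1-\eta_0)\le\gamma/4$. Unless false alarms are discussed, probabilities are under $\mathcal H=1$.

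A covert codeword is *heavy* if it has more than $Cm$ non-zero symbols, and *light* otherwise. Let $\mathcal I_\ell$ be the support of the codeword sent by user $\ell$ if it is light, and empty otherwise. For $i\in\mathcal I_\ell$, let $a_{\ell,i}\in\mathcal A_\ell$ be its pulse at time $i$.

Apply Lemma 3 with $\eta=m^{-1/2}$ and average over the $\mathcal I_\ell$. This yields a deterministic set $\mathcal R$ with
$$\frac{|\mathcal R|}n+\frac{\mathsf C_{\mathcal R}([n])}{n^2}+\sum_\ell\frac{\mathbb E\,\mathsf C_{\mathcal R}(\mathcal I_\ell)}{m^2}=O(m^{-1/2}).\tag{18}$$
Put $\Theta=V_{\mathcal R}$. It takes $e^{o(n)}$ values, is known to the warden, and is independent of the covert codewords. The non-covert users remain independent given $\Theta$, because $\Theta$ consists of functions of their separate messages. Each value of $\Theta$ thus defines a schedule, with $T$ uniform on $[n]$ and $p_i=P_{V_i|\Theta}$. Call $\Theta$ *feasible* if this schedule satisfies (8) up to $\gamma$.

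The codeword of user $\ell$ has the profile $\rho_\ell$ with $\rho_\ell(i,a_{\ell,i})=n/m$ for $i\in\mathcal I_\ell$ and zeros elsewhere. Relative to $\Theta$, the codeword is

- *loud* if it is heavy or $c_\ell(\rho_\ell)>r_\ell+k_\ell+\gamma$;
- *good* if it is not loud and $b_\ell(\rho_\ell)\ge r_\ell-\gamma$;
- *weak* otherwise.

Let $q_\ell(\Theta)$ be the conditional probability that it is good, and define
$$\mathcal E=\Big\{\Theta\text{ is feasible and }\textstyle\prod_\ell q_\ell(\Theta)\ge1-\epsilon-\gamma\Big\}.$$
For (a) and (b), take $h$ from Lemma 2 with $q=(1,\dots,1)$ whenever $\Theta$ is feasible. For (c), take it with $q=q(\Theta)$ on $\mathcal E$. In all other cases put $h=0$.

*Concentration.* Let $\mathcal I$ be $[n]$ or one of the $\mathcal I_\ell$. Let $\phi_i(v)$ be functions bounded by a constant $K$, which may depend on $\Theta$ and on the covert codewords. Bound each conditional covariance by Pinsker's inequality, and then use the Jensen and Cauchy–Schwarz inequalities:
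$$\mathbb E\Big(\sum_{i\in\mathcal I}\big(\phi_i(V_i)-\mathbb E_{p_i}\phi_i\big)\Big)^2\le K^2\,\mathbb E\Big[|\mathcal I|\sqrt{2\mathsf C_{\mathcal R}(\mathcal I)}\Big].\tag{19}$$
By (18), this is $o(n^2)$ for $[n]$ and $o(m^2)$ for $\mathcal I_\ell$. We use it for the following functions of $v$:
$$\begin{aligned}&\text{on }\mathcal I_\ell:&&D_Y(a_{\ell,i},v),\quad D_Z(a_{\ell,i},v),\quad\mathbb E_{Q_{a_{\ell,i}v}}h(i,v,Z);\\&\text{on }[n]:&&\mathbb E_{Q_{0v}}h(i,v,Z)^2,\quad\mathbb D\big(P_{0v}\,\|\,\widetilde P_i^{\mathcal J}(\cdot|v_{\mathcal J^c})\big).\end{aligned}\tag{20}$$
Here $\widetilde P_i^{\mathcal J}(y|v_{\mathcal J^c})=(1-\eta_0)\sum_{v_{\mathcal J}}p_i(v_{\mathcal J})P_{0v}(y)+\eta_0/|\mathcal Y|$.

*Collisions.* Time $i$ is *active* if $X_i\ne0$, and is a *collision* if two or more covert users send non-zero symbols. Put
$$\zeta=(m^{-1}\log n)^{1/4},\qquad\upsilon_i=\sum_\ell\Pr(i\in\mathcal I_\ell),\qquad\mathcal B=\{i:\upsilon_i>\zeta\}.$$
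Then $\sum_i\upsilon_i\le LCm$ and $|\mathcal B|\le LCm/\zeta$.

A *configuration* is a value of all messages and keys. It is *exposed* if a transmitted codeword is heavy or at least $\zeta m$ times in $\mathcal B$ are active. An unexposed configuration has at most $LCm$ active times, and fewer than $\zeta m$ collisions in $\mathcal B$. By independence of the users, the expected number of collisions between light codewords outside $\mathcal B$ is at most $\sum_{i\notin\mathcal B}\upsilon_i^2\le LC\zeta m$.

Let $\zeta'\to0$ slowly. Call a configuration *regular* if it is unexposed, has at most $\zeta'm$ collisions, and each centered sum in (19) formed from (20) has absolute value at most $\zeta'm$ (on $\mathcal I_\ell$) or $\zeta'n$ (on $[n]$). Markov's inequality gives
$$\Pr(\text{neither exposed nor regular})\to0.\tag{21}$$

### C. What Correct Decoding Requires

We claim that
$$\Pr\big(\text{correct decoding, regular, and ($\Theta$ infeasible or some codeword weak)}\big)\to0.\tag{22}$$

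We use the change-of-measure argument of [21]. Consider a message with $M$ equally likely values. Let $\widetilde P$ be a law on $\mathcal Y^n$ that may depend on the other messages and the keys. Let $\imath$ be the log-ratio of the true law of $Y^n$, given the configuration, to $\widetilde P$. Summing over the disjoint decoding sets gives
$$\Pr(\text{correct decoding},\ \imath\le\log M-s)\le e^{-s}.\tag{23}$$

For $W_\ell$, take
$$\widetilde P=\prod_i\big((1-\eta_0)P_{X_i'V_i}+\eta_0P_{0V_i}\big),$$
where $X_i'$ is $X_i$ with entry $\ell$ set to zero. The terms of $\imath$ vanish at inactive times and, by (A1), are bounded. When only user $\ell$ is active, the term has mean $D_Y(a_{\ell,i},V_i)$. When user $\ell$ is silent, it is at most $-\log(1-\eta_0)$.

Given a regular configuration in which codeword $\ell$ is weak, $\imath$ therefore has mean at most $(r_\ell-3\gamma/4+o(1))m$ and variance $O(m)$. So $\imath\le\log\mathsf M_\ell-\gamma m/4$ with conditional probability $1-o(1)$, and (23) applies.

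For $U_{\mathcal J}$, let $\widetilde P$ be the uniform mixture of $\prod_i\widetilde P_i^{\mathcal J}(\cdot|V_{\mathcal J^c,i})$ over all values of $\Theta$. This law does not depend on $U_{\mathcal J}$. Keeping only the component of the true $\Theta$ gives
$$\imath\le o(n)+\sum_i\log\frac{P_{X_iV_i}(Y_i)}{\widetilde P_i^{\mathcal J}(Y_i|V_{\mathcal J^c,i})}.$$
Given a regular configuration, the sum has mean at most $(I_{\mathcal J}+\gamma/4+o(1))n$ and variance $O(n)$. If $I_{\mathcal J}<\sum_{j\in\mathcal J}R_j-\gamma$, then (23) applies with $s=\gamma n/4$. A union bound over $\ell$ and $\mathcal J$ proves (22).

### D. The Warden's Test

To *scan $\mathcal I$ at level $s$* is to raise an alarm if $\sum_{i\in\mathcal I}f(V_i,Z_i)\ge s/2$. By (1) and Hoeffding's inequality, its false-alarm probability is at most $\exp(-s^2/(8F^2|\mathcal I|))$. The same bound holds for its miss probability when at least $s$ times in $\mathcal I$ are active.

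The warden raises an alarm if any of four tests does.

**Test 1** scans the support $\mathcal I$ of every heavy codeword at level $|\mathcal I|$. By the choice of $C$, its false-alarm probability is at most $Le^{-m}$ for large $n$.

**Test 2** scans $\mathcal B$ at level $\zeta m$. Its error bound is $\exp(-\zeta^3m/(8F^2LC))$, which is $o(1/n)$ because $\zeta^3m/\log n\to\infty$.

**Test 3** examines every light codeword of every user $\ell$, with support $\mathcal I$ and pulses $a_i$. It raises an alarm if, for one of them,
$$\sum_{i\in\mathcal I}\log\big(1+(1-\eta_0)\xi_{a_i}(V_i,Z_i)\big)\ge(r_\ell+k_\ell+\gamma/2)m.$$
Under $\mathcal H=0$, the exponential of the left side has mean one. The false-alarm probability is thus at most $Le^{-\gamma m/4}$ for large $n$.

Suppose a regular configuration contains a loud codeword of user $\ell$. The terms of its sum are bounded, and away from collisions they have mean at least $D_Z(a_i,V_i)+\log(1-\eta_0)$. The sum has mean at least $(r_\ell+k_\ell+3\gamma/4-o(1))m$ and variance $O(m)$. So Test 3 raises an alarm with probability $1-o(1)$.

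Call a configuration *caught* if it is exposed, or is regular and contains a loud codeword. We have shown that
$$\Pr(\text{no alarm}\mid\text{configuration})=o(1)\quad\text{for caught configurations.}\tag{24}$$

**Test 4** uses $\varsigma^2=\frac1n\sum_i\mathbb E_{Q_{0V_i}}h(i,V_i,Z)^2$, an independent standard normal $N$, and
$$\Sigma=\frac{1}{\sqrt n\max(1,\varsigma)}\sum_ih(i,V_i,Z_i)+\sqrt{(1-\varsigma^2)_+}\;N.$$
Under $\mathcal H=0$, for each $u$, $\Sigma$ has mean zero and variance one. Given an unexposed configuration, it has variance $1+O(m/n)$ and mean $\omega_n\Delta$, where
$$\Delta=\frac1{m\max(1,\varsigma)}\sum_i\mathbb E_{Q_{X_iV_i}}h(i,V_i,Z),\qquad|\Delta|\le LCH.$$

Split the Gaussian term into $n$ independent equal parts and apply the Berry–Esseen theorem. In both cases the distribution function of $\Sigma$ is within $O(n^{-1/2})$ of the normal one with the same mean and unit variance.

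Test 4 raises an alarm if $\Sigma>\Phi^{-1}(1-\alpha)+C'/\sqrt n$. For a large constant $C'$ and large $n$, the four tests together have false-alarm probability at most $\alpha$ for every $u$. Since $n^{-1/2}=o(\omega_n)$, every unexposed configuration satisfies
$$\Pr(\text{no alarm}\mid\text{configuration})\le\mathsf G_\alpha(\omega_n\Delta)+o(\omega_n).\tag{25}$$

Finally, $\mathbb E_{Q_{av}}h=\mathbb E_{Q_{0v}}[h\xi_a]$. A regular configuration has $o(m)$ collisions and $\varsigma^2\le1+o(1)$, so it satisfies
$$\Delta=\sum_\ell\langle h,\rho_\ell\rangle+o(1).\tag{26}$$

### E. The Detection Curve

*Parts (a) and (b).* Call a configuration *standard* if it is regular, $\Theta$ is feasible and all its codewords are good. Then $(\sum_\ell\rho_\ell,0)$ satisfies (11) up to $\gamma$ with $q=(1,\dots,1)$. By Lemma 2 and (26), $\Delta\ge\mu'-o(1)$.

The number $\mathsf G_\alpha(\omega_n\mu')$ is bounded away from zero. By (24) and (25), every caught or standard configuration is therefore missed with probability at most $\mathsf G_\alpha(\omega_n\mu')+o(\omega_n)$. By (21) and (22),
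$$\Pr(\text{correct decoding, neither caught nor standard})\to0.$$
This proves (b).

If $P_{e,1}\to0$, the remaining configurations have probability $o(1)$. They are unexposed, so by (25) each is missed with probability at most $\mathsf G_\alpha(\omega_n\mu')+O(\omega_n)$. Hence, with $\mathcal F$ the sure event,
$$\mathbb E[\beta_\alpha(U)\mid\mathcal F]\le\mathsf G_\alpha(\omega_n\mu')+o(\omega_n).\tag{27}$$

*Part (c).* We prove (27) for an event $\mathcal F$ that is determined by $U$ and does not depend on $\alpha$. By (24) and (25), every configuration is missed with probability at most $1-\alpha+O(\omega_n)$. For those $n$ with $\Pr(\text{caught})\ge\sqrt{\omega_n}$, (24) then gives (27) with the sure event.

For the other $n$, the configuration is regular and has no loud codeword with probability $1-o(1)$. By (22) and the independence of the covert users,
$$1-\epsilon-o(1)\le\mathbb E\Big[\mathbf 1\{\Theta\text{ feasible}\}\prod_\ell q_\ell(\Theta)\Big]\le\Pr(\mathcal E)+1-\epsilon-\gamma.$$
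Thus $\Pr(\mathcal E)\ge\gamma-o(1)$, and we take $\mathcal F=\mathcal E$. The profiles
$$\rho'=\sum_\ell\mathbb E\big[\rho_\ell\mathbf 1\{\ell\text{ good}\}\mid\Theta\big],\qquad\rho''=\sum_\ell\mathbb E\big[\rho_\ell\mathbf 1\{\ell\text{ weak}\}\mid\Theta\big]$$
satisfy (11) up to $\gamma$ with $q=q(\Theta)$. Put $\Delta^\circ=\sum_\ell\langle h,\rho_\ell\rangle\mathbf 1\{\ell\text{ not loud}\}$. This variable is bounded, and on $\mathcal E$ Lemma 2 gives
$$\mathbb E[\Delta^\circ\mid\Theta]=\langle h,\rho'+\rho''\rangle\ge\mu'.$$

By (25) and (26), a regular configuration with no loud codeword is missed with probability at most
$$1-\alpha-\omega_n\varphi\big(\Phi^{-1}(1-\alpha)\big)\Delta^\circ+o(\omega_n).$$
The other configurations exceed this bound by $O(\omega_n)$ at most, and have probability $o(1)$ given $\mathcal E$. Averaging proves (27).

In both (a) and (c), running the argument with a slightly larger $\mu'$ absorbs the term $o(\omega_n)$. This proves the bounds on $\beta_\alpha$.

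### F. Variational Distance and Relative Entropy

Use $\mathrm{tv}(u)\ge1-\alpha-\beta_\alpha(u)$ and (27) with $\alpha=\Phi(-\omega\mu'/2)$. This gives
$$\mathbb E[\mathrm{tv}(U)\mid\mathcal F]\ge2\Phi(\omega_n\mu'/2)-1-o(\omega_n).$$

For relative entropy we use Blackwell's theorem [22], in the form given in [23], where Gaussian curves serve as a benchmark for privacy. If the detection curve of one pair of laws lies nowhere above that of a second pair, then one Markov kernel maps the first pair to the second.

Take as the first pair the laws of $(U,Z^n)$ given $\mathcal F$ under the two hypotheses. Its relative entropy is $\mathbb E[\delta(U)\mid\mathcal F]$. Take as the second pair $\mathcal N(0,1)$ and $\mathcal N(\omega_n\mu',1)$, quantized at finitely many fixed thresholds $\Phi^{-1}(1-\alpha_j)$. Its curve linearly interpolates $(0,1)$, the points $(\alpha_j,\mathsf G_{\alpha_j}(\omega_n\mu'))$ and $(1,0)$.

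Detection curves are convex. By (27), with the error term absorbed, the first curve lies below the second for large $n$. By data processing, $\mathbb E[\delta(U)\mid\mathcal F]$ is at least the relative entropy of the quantized pair.

If $\omega>0$, the limit of that relative entropy approaches $\omega^2\mu'^2/2$ as the quantizer is refined. If $\omega=0$, Taylor expansion shows that it equals
$$\tfrac12\omega_n^2\mu'^2\Big(\mathbb E\big[\mathbb E[N\mid\text{cell of }N]^2\big]+o(1)\Big),$$
and the expectation approaches one under refinement. Since $\mu'$ was arbitrary, all bounds in (a) and (c) follow. ∎

## VII. Summary and Discussion

For deterministic encoders, under (A1), (A2) and (3), the least detectable reliable code presents the warden with a Gaussian shift of size $\omega_n\mu$, to first order. The three covertness criteria therefore lead to one rate–key region and differ only in scale. With one non-covert user and a vanishing budget for each of its messages, the same holds at average error $\epsilon$, with $\mu_\epsilon$ in place of $\mu$.

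Three cases are not covered. The first is a positive error probability with a constant budget, where Theorem 2(b) gives a bound but we do not determine the region. The second is the model of [8], in which covert users have local randomness in addition to limited keys; Tests 1 and 3 count codewords and do not apply to it. The third consists of channels that violate (A1) or (A2), where the square-root scale itself can fail.
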